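\documentclass[a4paper,leqno,11pt]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\zb}{\bar z}
\newcommand{\yb}{\bar y}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Graphical Derivative Formula\\ for Parametric Constraint Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

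\begin{document}
\maketitle

{\small\noindent{\bf Abstract.} Gfrerer and Mordukhovich computed the {\em graphical derivative} of the {\em normal cone mapping} of a $C^2$-cone reducible constraint system under {\em Robinson stability} and, when there are no parameters, under {\em metric subregularity} alone. We give a short proof of their main theorem, with the same assumptions and conclusion. The difficult inclusion is deduced from the easy one by means of a nearest-point projection and an identity for quadratic forms. The proof uses no conic duality, second-order tangent sets, epi-convergence, or prox-regularity.\par}

\section{Introduction and Initial Discussions}

Let $P$, $X$, and $Y$ be Euclidean spaces. A mapping $g\colon P\times X\to Y$ and a closed set $C\subset Y$ define the {\em parametric constraint system} (PCS)
\begin{equation}\label{pcs}
g(p,x)\in C
\end{equation}
in the variable $x$. Its feasible sets and its {\em normal cone mapping} are
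\begin{equation}\label{psi}
\Gamma(p):=\{x\in X\mid g(p,x)\in C\},\qquad \Psi(p,x):=N_{\Gamma(p)}(x).
\end{equation}
To linearize the first-order optimality conditions of a problem constrained by \eqref{pcs}, one needs the {\em graphical derivative} $D\Psi$.

For systems without parameters, $D\Psi$ was computed under weak qualification conditions by Gfrerer and Outrata \cite{GO} and by Chieu and Hien \cite{CH} in the polyhedral case, and by Hang, Mordukhovich and Sarabi \cite{HMS} for the Lorentz cone. Gfrerer and Mordukhovich then treated every $C^2$-cone reducible set $C$ and allowed parameters. Their main result, \cite[Theorem~5.3]{GM}, is the subject of this paper.

The upper estimate of $D\Psi$ in that theorem comes from a Taylor expansion. The difficulty is the lower estimate: every vector allowed by the formula has to be realized by points of $\gph\Psi$. The proof in \cite[Section~3]{GM} first establishes an upper Lipschitzian property of a second-order auxiliary system and derives from it approximate duality for a conic linear program. It then builds a path of multipliers and a matching feasible arc, and finally corrects the arc by a projection.

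Mohammadi, Mordukhovich and Sarabi \cite[Theorem~9.4]{MMS} later obtained the nonparametric formula, for a wider class of sets, from their calculus of parabolic regularity. They prove twice epi-differentiability and prox-regularity, apply the theorem of Poliquin and Rockafellar \cite{PR} linking second subderivatives to graphical derivatives, and compute the subdifferential of the second subderivative. Other derivations need additional assumptions: polyhedrality in Benko \cite{B}, and the strict Robinson constraint qualification in Liu, Sun and Pan \cite{LSP}.

Our aim is to show that {\em the lower estimate follows from the upper one}. Suppose first that there are no parameters. Let $z^*$ be normal to the feasible set at $\zb$, and let $(v,v^*)$ be a pair allowed by the formula. For a small fixed $\alpha>0$, project the point
\[
\zb+\alpha z^*+t(v+\alpha v^*)
\]
onto the feasible set. Letting $t\downarrow0$ produces {\em some} tangent $(\tilde v,\tilde v^*)$ to the graph of the normal cone mapping with $\tilde v+\alpha\tilde v^*=v+\alpha v^*$. By the upper estimate, this tangent is also allowed by the formula. An algebraic identity shows that two allowed pairs with the same value of $v+\alpha v^*$ coincide, so $(v,v^*)$ is tangent. The parametric theorem follows by applying this result to the set $\gph\Gamma$.

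The ingredients have the following sources. The substitution $(v,v^*)\mapsto v+\alpha v^*$ is Minty's \cite{Min}. Differentiating a projection by identifying the cluster points of its difference quotients is a classical method; see Mignot \cite{Mig} and Haraux \cite{Har} for polyhedric sets, and Christof and Wachsmuth \cite[Theorem~2.13]{CW} for a general version that assumes twice epi-differentiability. Our upper estimate and the choice of multipliers in Lemma~\ref{lift} are condensed from the proof of \cite[Lemma~4.1]{GM}, and both are proved in full below. The contribution of this paper is the observation that the upper estimate alone identifies the cluster points, so that no arc has to be constructed beforehand. We have not seen this argument used for the present formula. In the form of Lemma~\ref{mono} and the proof of Theorem~\ref{core}, it replaces all of \cite[Section~3]{GM} in the proof of the main theorem.

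Section~2 contains the assumptions and the first-order facts. Section~3 proves the formula without parameters, Section~4 adds the parameters, and Section~5 rewrites the result in terms of $g$ and $C$.

We identify each space with its dual but keep asterisks on normal vectors. We put $Z:=P\times X$ and denote by $\pi\colon Z\to X$ the projection onto the second factor. For a closed convex cone $L$, its polar is $L^*$ and its lineality space is $\lin L:=L\cap(-L)$. Results in \cite{CW,GM,MMS} are numbered as in the arXiv versions.

\section{Standing Assumptions and Preliminaries}

Put $\Omega:=\gph\Gamma=g^{-1}(C)$. Fix $\zb=(\bar p,\bar x)\in\Omega$ and $\bar x^*\in\Psi(\zb)$, and let $\yb:=g(\zb)$. Our assumptions are those of \cite{GM}.

\medskip\noindent
{\bf Standing Assumptions:} {\bf (i)} $g$ is of class $C^2$ near $\zb$.\\
{\bf (ii)} $C$ is {\em $C^2$-reducible} at $\yb$, in the sense of \cite{BS}, to a closed convex cone $K$ in a Euclidean space $E$. That is, there are an open neighborhood $V$ of $\yb$ and a $C^2$ mapping $h\colon V\to E$ such that $h(\yb)=0$, $\nabla h(\yb)$ is surjective, and $C\cap V=h^{-1}(K)$.

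\medskip
The {\em metric subregularity constraint qualification} (MSCQ) and {\em Robinson stability} (RS) at $\zb$ require, respectively, that
\begin{equation}\label{cq}
\dist(z;\Omega)\le\kappa_0\dist(g(z);C)\qquad\text{and}\qquad\dist(x;\Gamma(p))\le\kappa_0\dist(g(z);C)
\end{equation}
for some $\kappa_0\ge0$ and all $z=(p,x)$ near $\zb$. Since $\dist(z;\Omega)\le\dist(x;\Gamma(p))$, RS implies MSCQ with the same constant.

Let $w$ be a point of a set $S$. The {\em tangent cone} $T_S(w)$ consists of the limits of sequences $d_k$ with $w+t_kd_k\in S$ and $t_k\downarrow0$. A tangent $d$ is {\em derivable} if there are $d_t\to d$ with $w+td_t\in S$ for all small $t>0$. The {\em regular normal cone} $\widehat N_S(w)$ consists of all $w^*$ with $\la w^*,s-w\ra\le o(\|s-w\|)$ for $s\in S$, and it is the polar of $T_S(w)$. The {\em limiting normal cone} $N_S(w)$ consists of the limits of regular normals at points of $S$ tending to $w$. These cones are empty for $w\notin S$. The {\em critical cone} and the {\em graphical derivative} of a set-valued mapping $\Phi$ are
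\[
\K_S(w,w^*):=T_S(w)\cap\{w^*\}^\perp,\qquad D\Phi(w,w^*)(d):=\{d^*\mid(d,d^*)\in T_{\gph\Phi}(w,w^*)\}.
\]

Besides Taylor's formula and convex separation, we use three classical facts.
\begin{itemize}
\item[(F1)] If $L$ is a closed convex cone and $e\in L$, then $N_L(e)=L^*\cap\{e\}^\perp$. The directional derivative of $\dist(\cdot;L)$ at $e$ in a direction $e'$ equals $\max\{\la\nu,e'\ra\mid\nu\in N_L(e),\ \|\nu\|\le1\}$; see \cite[Example~8.53]{RW}.
\item[(F2)] (Lyusternik--Graves theorem; see \cite[Chapter~5]{DR}.) If $h$ is $C^1$ near $\yb$ and $\nabla h(\yb)$ is surjective, then there is $\beta>0$ with $\dist(y;h^{-1}(e))\le\beta\|h(y)-e\|$ for all $(y,e)$ near $(\yb,h(\yb))$.
\item[(F3)] (Hoffman's lemma \cite{Hof}.) For a polyhedral convex cone $L$ and a linear operator $M$, there is $\ell>0$ with $\dist(\mu;\{\nu\in L\mid M\nu=M\mu'\})\le\ell\|M(\mu'-\mu)\|$ for all $\mu,\mu'\in L$.
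\end{itemize}

The following first-order multiplier rule is well known; see \cite[Theorem~4.1]{HJO} and \cite[Lemma~2.1]{GM17}. We include a proof to keep the paper self-contained.

\begin{proposition}[\bf bounded multipliers]\label{mult}
Let $f\colon W\to E$ be $C^1$ on an open subset $W$ of a Euclidean space. Let $S$ be a set with $S\cap W=f^{-1}(K)$ and $\dist(\cdot;S)\le\kappa\dist(f(\cdot);K)$ on $W$. Then for every $w\in S\cap W$ we have
\[
N_S(w)=\widehat N_S(w)=\nabla f(w)^*N_K(f(w)),
\]
and each $w^*$ in this set equals $\nabla f(w)^*\mu$ for some $\mu\in N_K(f(w))$ with $\|\mu\|\le\kappa\|w^*\|$. If $f(w)=0$, then also $T_S(w)=\{d\mid\nabla f(w)d\in K\}$.
\end{proposition}

\begin{proof}
If $\mu\in N_K(f(w))$, then $w$ maximizes $\la\mu,f(\cdot)\ra$ on $S\cap W$, and so $\nabla f(w)^*\mu\in\widehat N_S(w)$. Conversely, let $w^*\in\widehat N_S(w)$ and fix a direction $d$. For small $t>0$ let $s_t$ be a point of $S$ nearest to $w+td$. Then $\|s_t-w\|\le2t\|d\|$ and
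\[
t\la w^*,d\ra=\la w^*,s_t-w\ra+\la w^*,w+td-s_t\ra\le\kappa\|w^*\|\dist\big(f(w)+t\nabla f(w)d;K\big)+o(t).
\]
By (F1), $\la w^*,\cdot\ra$ is therefore majorized by the support function of the compact convex set
\[
\{\nabla f(w)^*\mu\mid\mu\in N_K(f(w)),\ \|\mu\|\le\kappa\|w^*\|\}.
\]
Hence $w^*$ belongs to this set. The bound on $\mu$ lets us pass to the limit and obtain the same representation for limiting normals.

Finally, let $f(w)=0$. If $d\in T_S(w)$, then $\nabla f(w)d=\lim f(w+t_kd_k)/t_k\in K$. If $\nabla f(w)d\in K$, then $\dist(w+td;S)\le\kappa\dist(f(w+td);K)=o(t)$, so $d\in T_S(w)$.
\end{proof}

Taking for $e$ in (F2) the projection of $h(y)$ onto $K$ gives $\dist(y;C)\le\beta\dist(h(y);K)$ for $y$ near $\yb$. Define the {\em reduced mapping}
\[
G:=h\circ g,\qquad G(\zb)=0,
\]
on a small open neighborhood $W=Q\times U$ of $\zb$, and put $\kappa:=\beta\kappa_0$. Then Proposition~\ref{mult} applies to $(f,S)=(h,C)$ near $\yb$. By \eqref{cq}, it applies with the constant $\kappa$ to $(G,\Omega)$ under MSCQ, and also to $(G(p,\cdot),\Gamma(p))$ for every $p\in Q$ under RS.

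\section{The Reduced System without Parameters}

In this section we assume MSCQ and fix $z^*\in N_\Omega(\zb)$. The splitting $z=(p,x)$ plays no role. Put
\[
A:=\nabla G(\zb),\qquad H_\mu:=\nabla^2\la\mu,G\ra(\zb)\quad(\mu\in E).
\]
The operator $H_\mu$ is self-adjoint and depends linearly on $\mu$. Whenever $t_k\downarrow0$, $v_k\to v$, $\mu_k\to\mu$, and $z_k:=\zb+t_kv_k$, Taylor's formula gives
\begin{align}
\nabla G(z_k)^*\mu_k&=A^*\mu_k+t_kH_\mu v+o(t_k),\label{t1}\\
\la\mu_k,G(z_k)\ra&=t_k\la A^*\mu_k,v_k\ra+\tfrac12t_k^2\la H_\mu v,v\ra+o(t_k^2).\label{t2}
\end{align}
By Proposition~\ref{mult}, the critical cone is the closed convex cone
\[
\K:=\K_\Omega(\zb,z^*)=\{v\mid Av\in K,\ \la z^*,v\ra=0\}.
\]
As in \cite{GM}, the sets of multipliers and of multipliers in a direction $v\in\K$ are
\[
\M(\zb,z^*):=\{\mu\in K^*\mid A^*\mu=z^*\},\qquad\M(\zb,z^*;v):=\argmax_{\mu\in\M(\zb,z^*)}\la H_\mu v,v\ra.
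\]
We call a pair $(v,v^*)$ {\em admissible with multiplier $\mu$} if
\begin{equation}\label{adm}
v\in\K,\qquad\mu\in\M(\zb,z^*;v),\qquad v^*-H_\mu v\in N_\K(v).
\end{equation}
The first lemma is the upper estimate.

\begin{lemma}[\bf tangents are admissible]\label{upper}
Every $(v,v^*)\in T_{\gph N_\Omega}(\zb,z^*)$ is admissible with some multiplier $\mu$ satisfying $\|\mu\|\le\kappa\|z^*\|$.
\end{lemma}

\begin{proof}
Take $t_k\downarrow0$ and $(v_k,v_k^*)\to(v,v^*)$ with $z^*+t_kv_k^*\in N_\Omega(z_k)$, where $z_k:=\zb+t_kv_k$. By Proposition~\ref{mult}, for large $k$ there are $\mu_k\in K^*$ with
\[
z^*+t_kv_k^*=\nabla G(z_k)^*\mu_k,\qquad\la\mu_k,G(z_k)\ra=0,\qquad\|\mu_k\|\le\kappa\|z^*+t_kv_k^*\|.
\]
Along a subsequence, $\mu_k\to\mu\in\M(\zb,z^*)$ with $\|\mu\|\le\kappa\|z^*\|$. By \eqref{t1},
\[
w_k^*:=(A^*\mu_k-z^*)/t_k\to w^*:=v^*-H_\mu v.
\]
We have $Av=\lim G(z_k)/t_k\in K$ and $\la z^*,v\ra=\lim\la\mu_k,G(z_k)\ra/t_k=0$, so $v\in\K$. For $w\in\K$ we have $t_k\la w_k^*,w\ra=\la\mu_k,Aw\ra\le0$, so $w^*\in\K^*$.

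Now let $\nu\in\M(\zb,z^*)$. Then $\la\nu,G(z_k)\ra\le0$ and $A^*(\mu_k-\nu)=t_kw_k^*$. Applying \eqref{t2} to the sequence $\mu_k-\nu$ yields
\begin{equation}\label{key}
0\le\lim_{k\to\infty}t_k^{-2}\la\mu_k-\nu,G(z_k)\ra=\la w^*,v\ra+\tfrac12\la H_{\mu-\nu}v,v\ra.
\end{equation}
The choice $\nu=\mu$ gives $\la w^*,v\ra\ge0$. Hence $\la w^*,v\ra=0$ and $w^*\in N_\K(v)$. Then \eqref{key} says that $\mu\in\M(\zb,z^*;v)$.
\end{proof}

The second lemma is an algebraic form of the familiar hypomonotonicity of the subdifferential of a maximum of quadratic forms.

\begin{lemma}[\bf comparison of admissible pairs]\label{mono}
Let $(v_i,v_i^*)$ be admissible with multiplier $\mu_i$ for $i=1,2$, and put $d:=v_1-v_2$. Then
\[
\la v_1^*-v_2^*,d\ra\ge\tfrac12\la H_{\mu_1+\mu_2}d,d\ra.
\]
\end{lemma}

\begin{proof}
Since $\K$ is convex, $N_\K$ is monotone. Using this and then the self-adjointness of $H_{\mu_i}$, we get
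\begin{align*}
2\la v_1^*-v_2^*,d\ra&\ge2\la H_{\mu_1}v_1-H_{\mu_2}v_2,d\ra\\
&=\la H_{\mu_1-\mu_2}v_1,v_1\ra+\la H_{\mu_2-\mu_1}v_2,v_2\ra+\la H_{\mu_1+\mu_2}d,d\ra.
\end{align*}
The first two terms in the last line are nonnegative because $\mu_i\in\M(\zb,z^*;v_i)$.
\end{proof}

Together, the two lemmas give the lower estimate.

\begin{theorem}[\bf tangents to the graph of the normal cone mapping]\label{core}
Under MSCQ, the cone $T_{\gph N_\Omega}(\zb,z^*)$ is exactly the set of admissible pairs, and all its elements are derivable.
\end{theorem}

\begin{proof}
By Lemma~\ref{upper}, it suffices to show that a pair $(v,v^*)$, admissible with a multiplier $\mu$, is a derivable tangent. Let $B\subset W$ be a closed ball centered at $\zb$, so that $\Omega\cap B$ is compact. On this set, $0\ge\la\mu,G(z)\ra=\la z^*,z-\zb\ra+O(\|z-\zb\|^2)$. Hence there is $c>0$ with
\begin{equation}\label{prox}
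\la z^*,z-\zb\ra\le c\|z-\zb\|^2\quad\text{for all }z\in\Omega\cap B.
\end{equation}
Enlarge $c$ so that $\|H_{\mu+\nu}\|\le2c$ whenever $\|\nu\|\le\kappa\|z^*\|$. Put $\alpha:=1/(4c)$ and $a:=v+\alpha v^*$.

For $t>0$, let $z_t=\zb+tv_t$ be a point of $\Omega\cap B$ nearest to $b_t:=\zb+\alpha z^*+ta$. Expanding $\|b_t-z_t\|^2\le\|b_t-\zb\|^2$ and using \eqref{prox}, we obtain
\[
t^2\|v_t\|^2\le2\la\alpha z^*+ta,tv_t\ra\le\tfrac12t^2\|v_t\|^2+2t^2\|a\|\,\|v_t\|,
\]
and so $\|v_t\|\le4\|a\|$. For small $t$ the nearest point $z_t$ is thus interior to $B$, whence $b_t-z_t\in\widehat N_\Omega(z_t)$. After division by $\alpha$ this gives
\[
z^*+tv_t^*\in N_\Omega(\zb+tv_t),\qquad\text{where }v_t^*:=(a-v_t)/\alpha.
\]

It remains to prove that the bounded family $(v_t,v_t^*)$ converges to $(v,v^*)$ as $t\downarrow0$. Any cluster point $(\tilde v,\tilde v^*)$ lies in $T_{\gph N_\Omega}(\zb,z^*)$ and satisfies $\tilde v+\alpha\tilde v^*=v+\alpha v^*$. By Lemma~\ref{upper}, it is admissible with a multiplier $\nu$ such that $\|\nu\|\le\kappa\|z^*\|$. Lemma~\ref{mono} now yields
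\[
\|v-\tilde v\|^2=-\alpha\la v^*-\tilde v^*,v-\tilde v\ra\le\tfrac{\alpha}{2}\|H_{\mu+\nu}\|\,\|v-\tilde v\|^2\le\tfrac14\|v-\tilde v\|^2.
\]
Therefore $\tilde v=v$, and then $\tilde v^*=v^*$.
\end{proof}

\section{The Reduced System with Parameters}

Write $A_p:=\nabla_pG(\zb)$ and $A_x:=\nabla_xG(\zb)$, so that $\pi A^*=A_x^*$. The {\em characteristic subspace} introduced in \cite{GM} is
\begin{equation}\label{char}
\Pp:=\{q\in P\mid A_pq\in\rge A_x+\lin K\}.
\end{equation}
The next relation appears in \cite[Corollary~5.5]{GM} as a consequence of the main theorem. We prove it directly and use it to pass from Theorem~\ref{core} to the parametric case.

\begin{lemma}[\bf lifting of tangents]\label{lift}
Assume RS at $\zb$, and assume that $\Pp=P$ or that $K$ is polyhedral. Then for every $v\in Z$,
\[
D\Psi(\zb,\bar x^*)(v)=\bigcup_{z^*\in N_\Omega(\zb)\cap\pi^{-1}(\bar x^*)}\pi\big(DN_\Omega(\zb,z^*)(v)\big).
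\]
\end{lemma}

\begin{proof}
By Proposition~\ref{mult}, for $z\in\Omega\cap W$ we have
\begin{equation}\label{proj}
\Psi(z)=\nabla_xG(z)^*N_K(G(z))=\pi(N_\Omega(z)),
\end{equation}
which gives the inclusion ``$\supset$''.

Conversely, let $u^*\in D\Psi(\zb,\bar x^*)(v)$. Take $t_k\downarrow0$ and $(v_k,u_k^*)\to(v,u^*)$ with $\bar x^*+t_ku_k^*\in\Psi(z_k)$, where $z_k:=\zb+t_kv_k$. The constant $\kappa$ does not depend on $p$, so Proposition~\ref{mult} provides a bounded sequence $\mu_k\in N_K(G(z_k))$ with $\bar x^*+t_ku_k^*=\nabla_xG(z_k)^*\mu_k$. Along a subsequence, $\mu_k\to\mu\in K^*$. Then $z^*:=A^*\mu$ lies in $N_\Omega(\zb)\cap\pi^{-1}(\bar x^*)$, and \eqref{t1} gives
\begin{equation}\label{xpart}
A_x^*(\mu_k-\mu)/t_k\to u^*-\pi H_\mu v.
\end{equation}
We claim that, along a further subsequence, there are $\nu_k\in N_K(G(z_k))$ with
\begin{equation}\label{nu}
\nu_k\to\mu,\qquad A_x^*\nu_k=A_x^*\mu_k,\qquad A^*(\nu_k-\mu)=O(t_k).
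\end{equation}

If $\Pp=P$, take $\nu_k:=\mu_k$. For each $q\in P$ there is $u\in X$ with $A_pq-A_xu\in\lin K$. Since $K^*$ is orthogonal to $\lin K$, it follows from \eqref{xpart} that
\[
\la A_p^*(\mu_k-\mu),q\ra=\la A_x^*(\mu_k-\mu),u\ra=O(t_k).
\]
Letting $q$ run through a basis of $P$ proves \eqref{nu}.

If $K$ is polyhedral, it has finitely many normal cones. We may then assume that $N_K(G(z_k))$ is a fixed polyhedral cone $L$, and so $\mu\in L$. By (F3) and \eqref{xpart} there are $\nu_k\in L$ with $A_x^*\nu_k=A_x^*\mu_k$ and $\|\nu_k-\mu\|\le\ell\|A_x^*(\mu_k-\mu)\|=O(t_k)$. This again proves \eqref{nu}.

Pass to a subsequence along which $A^*(\nu_k-\mu)/t_k$ converges to some $w^*$, and put $v^*:=w^*+H_\mu v$. Then $\pi v^*=u^*$ by \eqref{xpart} and \eqref{nu}. Moreover, \eqref{t1} gives
\[
N_\Omega(z_k)\ni\nabla G(z_k)^*\nu_k=z^*+t_kv^*+o(t_k),
\]
so $v^*\in DN_\Omega(\zb,z^*)(v)$.
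\end{proof}

We obtain the reduced form of the main theorem, \cite[Theorem~4.2]{GM}.

\begin{theorem}[\bf graphical derivative in terms of the reduced system]\label{reduced}
Under the assumptions of Lemma~\ref{lift}, for every $v\in Z$ the set $D\Psi(\zb,\bar x^*)(v)$ is the union of the sets
\[
\nabla\big(\nabla_xG(\cdot)^*\mu\big)(\zb)v+\pi\big(N_{\K_\Omega(\zb,z^*)}(v)\big)
\]
over all $z^*\in N_{T_\Omega(\zb)}(v)\cap\pi^{-1}(\bar x^*)$ and $\mu\in\M(\zb,z^*;v)$. All tangents to $\gph\Psi$ at $(\zb,\bar x^*)$ are derivable.
\end{theorem}

\begin{proof}
By Proposition~\ref{mult}, $T_\Omega(\zb)$ is a closed convex cone with polar $N_\Omega(\zb)$. Thus $z^*\in N_{T_\Omega(\zb)}(v)$ means exactly that $z^*\in N_\Omega(\zb)$ and $v\in\K_\Omega(\zb,z^*)$. Also, $\pi H_\mu=\nabla(\nabla_xG(\cdot)^*\mu)(\zb)$. The formula follows by inserting Theorem~\ref{core} into Lemma~\ref{lift}. Derivability passes from $\gph N_\Omega$ to $\gph\Psi$ by \eqref{proj}.
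\end{proof}

\section{The Graphical Derivative via the Original Data}

Only a change of notation remains. Let $J:=\nabla h(\yb)$, so that $A=J\nabla g(\zb)$. Proposition~\ref{mult} for $(h,C)$ gives $T_C(\yb)=J^{-1}(K)$ and $N_C(\yb)=J^*K^*$. The first equality implies $\lin T_C(\yb)=J^{-1}(\lin K)$, and so \eqref{char} becomes
\[
\Pp=\{q\in P\mid\nabla_pg(\zb)q\in\rge\nabla_xg(\zb)+\lin T_C(\yb)\}.
\]
By the second equality and the injectivity of $J^*$, the mapping $\lambda\mapsto\mu_\lambda:=(J^*)^{-1}\lambda$ is a bijection of $N_C(\yb)$ onto $K^*$. Following \cite{GM}, define the curvature operators and the multiplier sets
\begin{gather*}
\widetilde\Hh_\lambda:=\nabla g(\zb)^*\,\nabla^2\la\mu_\lambda,h\ra(\yb)\,\nabla g(\zb),\qquad\Hh_\lambda:=\pi\widetilde\Hh_\lambda,\\
\Lambda(\zb,z^*):=\{\lambda\in N_C(\yb)\mid\nabla g(\zb)^*\lambda=z^*\},\\
\Lambda(\zb,z^*;v):=\argmax_{\lambda\in\Lambda(\zb,z^*)}\Big(\la\lambda,\nabla^2g(\zb)(v,v)\ra+\la\widetilde\Hh_\lambda v,v\ra\Big).
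\end{gather*}
The chain rule gives
\begin{equation}\label{chain}
A^*\mu_\lambda=\nabla g(\zb)^*\lambda,\qquad H_{\mu_\lambda}=\nabla^2\la\lambda,g\ra(\zb)+\widetilde\Hh_\lambda,
\end{equation}
and consequently
\begin{equation}\label{sets}
\M(\zb,z^*;v)=\{\mu_\lambda\mid\lambda\in\Lambda(\zb,z^*;v)\}.
\end{equation}
We can now state and prove the main theorem, \cite[Theorem~5.3]{GM}.

\begin{theorem}[\bf graphical derivative of the normal cone mapping for PCS]\label{main}
Let the standing assumptions hold, let \eqref{pcs} be Robinson stable at $\zb=(\bar p,\bar x)$, and assume that $\Pp=P$ or that $K$ is polyhedral. Let $v=(q,u)\in Z$ and $u^*\in X$. Then $(q,u,u^*)\in T_{\gph\Psi}(\bar p,\bar x,\bar x^*)$, or equivalently $u^*\in D\Psi(\bar p,\bar x,\bar x^*)(v)$, if and only if there are
\[
z^*\in N_{T_{\gph\Gamma}(\zb)}(v)\cap\pi^{-1}(\bar x^*)\qquad\text{and}\qquad\lambda\in\Lambda(\zb,z^*;v)
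\]
such that
\[
u^*\in\Big(\nabla\big(\nabla_xg(\cdot)^*\lambda\big)(\zb)+\Hh_\lambda\Big)v+\pi\big(N_{\K_{\gph\Gamma}(\zb,z^*)}(v)\big).
\]
All these tangents are derivable.
\end{theorem}

\begin{proof}
Substitute \eqref{chain} and \eqref{sets} into Theorem~\ref{reduced}, recalling that $\Omega=\gph\Gamma$.
\end{proof}

The nonparametric result, \cite[Corollary~5.4]{GM}, follows in the same way.

\begin{corollary}[\bf systems without parameters]\label{nonpar}
Let the standing assumptions and MSCQ hold at $\zb\in\Omega=g^{-1}(C)$, and let $z^*\in N_\Omega(\zb)$. Then for $v\in\K_\Omega(\zb,z^*)$,
\[
DN_\Omega(\zb,z^*)(v)=\Big\{\big(\nabla^2\la\lambda,g\ra(\zb)+\widetilde\Hh_\lambda\big)v\ \Big|\ \lambda\in\Lambda(\zb,z^*;v)\Big\}+N_{\K_\Omega(\zb,z^*)}(v),
\]
and $DN_\Omega(\zb,z^*)(v)=\emptyset$ for all other $v$.
\end{corollary}

\begin{proof}
Substitute \eqref{chain} and \eqref{sets} into Theorem~\ref{core}.
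\end{proof}

\begin{remark}[\bf existence of directional multipliers]
In \cite[Proposition~3.2]{GM}, conic duality also shows that $\M(\zb,z^*;v)\ne\emptyset$ for every $v\in\K=\K_\Omega(\zb,z^*)$. We did not need this fact, but the projection argument yields it too. Estimate \eqref{prox} requires only some $\mu\in\M(\zb,z^*)$, which exists by Proposition~\ref{mult}. Carry out the projection in the proof of Theorem~\ref{core} with $a:=v$ and any $\alpha\in(0,1/(4c)]$. It gives a tangent $(v_\alpha,v_\alpha^*)$ with $v_\alpha+\alpha v_\alpha^*=v$ and $\|v_\alpha\|\le4\|v\|$. By Lemma~\ref{upper}, this pair is admissible with a multiplier $\mu_\alpha$ of norm at most $\kappa\|z^*\|$. By \eqref{adm}, $v_\alpha$ is the projection of $v-\alpha H_{\mu_\alpha}v_\alpha$ onto $\K$, so $v_\alpha\to v$ as $\alpha\downarrow0$. Passing to the limit in the inequalities $\la H_{\mu_\alpha-\nu}v_\alpha,v_\alpha\ra\ge0$ for $\nu\in\M(\zb,z^*)$ shows that every cluster point of $\mu_\alpha$ lies in $\M(\zb,z^*;v)$.
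\end{remark}

\section{Concluding Remarks}

In this proof the qualification conditions enter only through the first-order Proposition~\ref{mult}. Second derivatives enter only through \eqref{t1}, \eqref{t2}, \eqref{prox}, \eqref{chain}, and the symmetry of $H_\mu$, all of which concern the reference point. The results therefore remain true if $g$ and $h$ are merely $C^1$, with derivatives that are differentiable at $\zb$ and $\yb$, respectively.

We have not revisited the results of \cite{GM} under strict complementarity, or its applications to isolated calmness. Nor does the argument cover the parabolically regular sets of \cite{MMS} that are not cone reducible, because Lemma~\ref{upper} uses that $K$ is a cone and that $G(\zb)=0$.

\begin{thebibliography}{99}\small

\bibitem{B} M. Benko, {\em On inner calmness*, generalized calculus, and derivatives of the normal cone mapping}, J. Nonsmooth Anal. Optim. 2 (2021); arXiv:1910.13309.

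\bibitem{BS} J. F. Bonnans and A. Shapiro, {\em Perturbation Analysis of Optimization Problems}, Springer, New York, 2000.

\bibitem{CH} N. H. Chieu and L. V. Hien, {\em Computation of graphical derivative for a class of normal cone mappings under a very weak condition}, SIAM J. Optim. 27 (2017), 190--204.

\bibitem{CW} C. Christof and G. Wachsmuth, {\em Differential sensitivity analysis of variational inequalities with locally Lipschitz continuous solution operators}, Appl. Math. Optim. 81 (2020), 23--62; arXiv:1711.02720.

\bibitem{DR} A. L. Dontchev and R. T. Rockafellar, {\em Implicit Functions and Solution Mappings}, 2nd ed., Springer, New York, 2014.

\bibitem{GM17} H. Gfrerer and B. S. Mordukhovich, {\em Robinson stability of parametric constraint systems via variational analysis}, SIAM J. Optim. 27 (2017), 438--465.

\bibitem{GM} H. Gfrerer and B. S. Mordukhovich, {\em Second-order variational analysis of parametric constraint and variational systems}, SIAM J. Optim. 29 (2019), 423--453; arXiv:1711.07082.

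\bibitem{GO} H. Gfrerer and J. V. Outrata, {\em On computation of generalized derivatives of the normal-cone mapping and their applications}, Math. Oper. Res. 41 (2016), 1535--1556.

\bibitem{HMS} N. T. V. Hang, B. S. Mordukhovich and M. E. Sarabi, {\em Second-order variational analysis in second-order cone programming}, Math. Program. 180 (2020), 75--116; arXiv:1707.07766.

\bibitem{Har} A. Haraux, {\em How to differentiate the projection on a convex set in Hilbert space. Some applications to variational inequalities}, J. Math. Soc. Japan 29 (1977), 615--631.

\bibitem{HJO} R. Henrion, A. Jourani and J. V. Outrata, {\em On the calmness of a class of multifunctions}, SIAM J. Optim. 13 (2002), 603--618.

\bibitem{Hof} A. J. Hoffman, {\em On approximate solutions of systems of linear inequalities}, J. Res. Nat. Bur. Standards 49 (1952), 263--265.

\bibitem{LSP} Y. Liu, Y. Sun and S. Pan, {\em Computation of graphical derivatives of normal cone maps to a class of conic constraint sets}, arXiv:1709.05592.

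\bibitem{Mig} F. Mignot, {\em Contr\^ole dans les in\'equations variationelles elliptiques}, J. Funct. Anal. 22 (1976), 130--185.

\bibitem{Min} G. J. Minty, {\em Monotone (nonlinear) operators in Hilbert space}, Duke Math. J. 29 (1962), 341--346.

\bibitem{MMS} A. Mohammadi, B. S. Mordukhovich and M. E. Sarabi, {\em Parabolic regularity in geometric variational analysis}, Trans. Amer. Math. Soc. 374 (2021), 1711--1763; arXiv:1909.00241.

\bibitem{PR} R. A. Poliquin and R. T. Rockafellar, {\em Prox-regular functions in variational analysis}, Trans. Amer. Math. Soc. 348 (1996), 1805--1838.

\bibitem{RW} R. T. Rockafellar and R. J-B Wets, {\em Variational Analysis}, Springer, Berlin, 1998.

\end{thebibliography}
\end{document}
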